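# How Long Can a Funnel Be? A Phase Transition at $n^{3/4}$ in Conversion Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the funnel model of Xu, Meisami and Tewari, a user converts after passing $J$ logistic layers whose parameters drift from one layer to the next. We ask how long the funnel can be before its conversion probability becomes harder to learn than a single logistic regression. Let $Q$ be the total drift with each step capped at one, so that $Q=J$ for unrelated layers. For $n$ users with well-conditioned $d$-dimensional contexts, we show that the minimax squared error is
$$\frac dn+\frac{\min(Q,n)^{4/3}}{n^2}.$$
The first term is exact up to a constant. The second is exact up to a polynomial in $d$, logarithms and an arbitrarily small power of $n$. Thus almost $n^{3/4}$ unrelated layers cost no more than one, and the exponent $3/4$ is optimal. The estimator removes the bias of each well-observed stretch of the funnel and learns what is left by pooled regressions.

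## 1 Introduction

Many online systems record the step at which a user leaves. An email campaign has three steps, while a course, a subscription or a video may have thousands. Xu et al. (2020) model such a system as a *funnel*. Each layer has its own regression, and the parameters of adjacent layers are within a known distance $q_j$ of each other.

Their prediction bounds treat one layer at a time, but a decision maker needs only the product of all layers. In a long funnel most layers see few exits and cannot be learned accurately. Can the product still be learned as well as a single layer?

A natural guess is that this works up to $J\approx\sqrt n$. Each fitted layer leaves a bias of order $1/n$, and these biases add up. We show that the true threshold is $n^{3/4}$, and we find the rate beyond it.

**Funnels and cascades.** The bounds of Xu et al. (2020) scale with the reciprocal of the smallest derivative of the link. This factor is at least of order $J$ when a constant fraction of users convert. Length-free bounds are known for cascading bandits whose positions share one parameter vector (Vial et al., 2022; Liu et al., 2024). Stacking our layers into one vector makes its dimension grow linearly in $J$.

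**Survival analysis.** A funnel is the discrete hazard model of Cox (1972) with time-varying coefficients; see Tan (2020). Root-$n$ estimation of cumulative effects is known when the coefficients vary smoothly (Murphy and Sen, 1991; Martinussen et al., 2002). We assume no smoothness, and our drift may grow polynomially in $n$. Our threshold recalls the smoothness threshold $1/4$ of Bickel and Ritov (1988), since a Hölder-$1/4$ path can travel a distance $n^{3/4}$ in $n$ steps.

**Bias correction.** The accumulation of small biases is the incidental parameter problem (Neyman and Scott, 1948; Hahn and Newey, 2004). We debias with Taylor polynomials evaluated at independent estimates, as in Koltchinskii and Li (2023); see also Robins et al. (2008). Treating frequent and rare symbols separately, and proving lower bounds with priors that share low-order moments, are familiar from entropy estimation (Wu and Yang, 2016).

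**Compression.** A sum of many layers is a shallow network. Sampling $K$ of its units gives error of order $K^{-1/2}$ (Barron, 1994). We need error of order $1/K$, and obtain it by the discrepancy method that Phillips and Tai (2020) and Karnin and Liberty (2019) developed for kernel sums.

**Our contributions.**

1. We give an estimator with the error displayed above, for every depth and every sequence $q_j$ (Theorem 1).
2. We prove a lower bound with the same exponents (Theorem 2).
3. We show that the eigenvalue condition of Xu et al. cannot be dropped. Without it, the error is at least about $Q^{1/3}/n$ for $Q\le n$ (Corollary 2).

## 2 Formulation

**Funnel structure.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$, let $\bar x=(1,x)$, and let $\mu(y)=1/(1+e^{-y})$. A user with context $x\sim P_x$ who reaches layer $j$ exits there with probability
$$h_j(x)=\mu(\bar x^\top\theta_j),\qquad \theta_j=(b_j,w_j)\in\mathbb R\times\mathbb R^d.$$
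Xu et al. write $Z_j$ for $1-h_j$. For each of $n$ independent users, the learner sees the context and the exit layer, if there is one. The target is the conversion probability $P_J=\prod_{j\le J}(1-h_j)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2(P_x)$ norm of a function.

**Assumption 1 (Bounded slopes and positive conversion).** $\|w_j\|\le1$ for all $j$, and $P_J\ge p$ on $\mathcal X$ for a constant $p\in(0,1/2]$.

**Assumption 2 (Sequential dependency).** $\|\theta_j-\theta_{j-1}\|\le q_j$ for $j\ge2$, where $q_j\in[0,\infty]$.

**Assumption 3 (Covariate diversity).** $\Sigma:=\mathbb E\,\bar x\bar x^\top\succeq\lambda I$. In particular, $d\le1/\lambda$.

Define the *effective depth*
$$Q=1+\sum_{j\ge2}\min(q_j,1)\le J.$$
The minimax risk is $\mathcal R_n=\inf_{\hat P}\sup\mathbb E\|\hat P-P_J\|^2$. The supremum is over all funnels and context distributions that satisfy the assumptions for given $J,d,p,\lambda$ and $(q_j)$.

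**Notation.** The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$ and a fixed $\varepsilon>0$. Put $\gamma_j=e^{b_j}$. For an interval $I$ of layers, put $\gamma_I=\sum_{j\in I}\gamma_j$ and $h_I=1-\prod_{j\in I}(1-h_j)$. Since $1/(1-h_j)=1+\gamma_je^{w_j^\top x}$, Assumption 1 gives
$$\sum_j\gamma_j\le 1/p,\qquad p\gamma_I/e\le h_I(x)\le e\gamma_I.\tag{1}$$

## 3 Supervised learning in a long funnel

All proofs are in Appendix A.

### 3.1 Learning a sum of many small terms

An *atom* is a function $\pm\prod_{s=1}^r v_s^\top x$ on $\mathcal X$, with $r\ge0$ and $\|v_s\|\le1/2$. Let $\|\cdot\|_*$ be the norm whose unit ball is the uniformly closed convex hull of the atoms. Atoms are bounded by one and closed under multiplication, so
$$\|f\|_\infty\le\|f\|_*,\qquad\|fg\|_*\le\|f\|_*\|g\|_*,\qquad\|w^\top x\|_*\le2\|w\|.$$

**Lemma 1.**

(a) If $\|w\|\le1$, then $\|\mu^{(r)}(b+w^\top x)\|_*\le C_re^b$ for every $r\ge0$.

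(b) For $n\ge2$ and $1\le K\le n$, there is a set $\mathcal F_K$ of functions bounded by one, with $\log|\mathcal F_K|\lesssim Kd\log^2n$, such that every $f$ with $\|f\|_*\le1$ is uniformly within $C\sqrt{d\log n}/K$ of a member of $\mathcal F_K$.

**Lemma 2.** Let $0<R\le\rho\le1$. Suppose we observe $n'\asymp n$ independent copies of $(x,Y)$, where $|Y|\lesssim1$ and $\mathbb E[|Y|\mid x]\lesssim\rho$. Put $g=\mathbb E[Y\mid x]$. There is an estimator $\hat g$, depending on $R$ and $\rho$, such that for every $f$ with $\|f\|_*\lesssim R$,
$$\mathbb E\|\hat g-g\|^2\lesssim\|f-g\|^2+d\log^2n\,(R\rho/n)^{2/3}.$$

The error depends on the signal size $R$ and the noise level $\rho$ only through their product. Our algorithm is designed around this fact.

### 3.2 Learning a single block

Assume $\lambda\ge n^{-1/100}$, and set
$$\kappa=\min(\varepsilon/9,\,1/100),\quad k=\lceil1/\kappa\rceil,\quad\eta=\lambda^2n^{-\kappa},\quad m=\lceil\eta^{-5}\rceil.$$
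Split the users into equal folds, whose number depends only on $k$. We take $n$ larger than a constant, and call an event *negligible* if its probability is $O(n^{-10})$.

**Blocks.** For an interval $I$, let $\delta_I$ be the sum of $q_j$ over all layers of $I$ except the first. Scan the layers in order, and close the current run as soon as it contains at least $m$ exits from the first fold.

- A closed run with $\delta_I\le\eta$ is a *fitted* block.
- In any other closed run, the last layer becomes a fitted block if it alone has at least $m$ exits. Whatever remains of the run is an *unfitted* block.
- The final unclosed run, if there is one, is also an unfitted block.

**Lemma 3.** There are at most $Q/\eta$ unfitted blocks. Outside a negligible event:

(a) Every fitted block has $\gamma_I\gtrsim m/n$.

(b) Every block that is unfitted, or has more than one layer, has $\gamma_I\lesssim m/n$.

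(c) For every fitted block, $\theta_I=(\log\gamma_I,\ \sum_{j\in I}\gamma_jw_j/\gamma_I)$ satisfies
$$\|h_I-\mu(\bar x^\top\theta_I)\|_*\lesssim\gamma_I(\delta_I^2+m/n).$$

**Debiasing.** Fix a fitted block $I$. Sums over $i$ run over those users of one fold who reach $I$, and $y_i$ indicates an exit in $I$. On the second fold, let $\tilde\theta$ minimize $\|\sum_i\bar x_i(y_i-\mu(\bar x_i^\top\theta))\|$ over $|b|\le\log n$ and $\|w\|\le1$. Define
$$\mu_r(x)=\frac{\mu^{(r)}(\bar x^\top\tilde\theta)}{r!},\qquad N(v_1,\dots,v_k)(x)=\sum_{r=2}^k\mu_r(x)\prod_{s\le r}\bar x^\top v_s.$$

We estimate $\theta_I-\tilde\theta$ recursively. The level-0 estimate is $0$. A level-$(l+1)$ estimate takes $k$ level-$l$ estimates $v_1,\dots,v_k$, computed on disjoint sets of further folds, together with one fresh fold. It returns
$$v=\operatorname{Proj}\Big(H^{-1}\sum_i\bar x_i\big[y_i-\mu_0(x_i)-N(v_1,\dots,v_k)(x_i)\big]\Big),\qquad H=\sum_i\mu_1(x_i)\bar x_i\bar x_i^\top.\tag{2}$$
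Here $\operatorname{Proj}$ projects onto the ball of radius $2\eta$, and $v=0$ if $H$ is singular. From a level-$(k+1)$ estimate $v$ and its inputs $v_1,\dots,v_k$, set
$$\hat h_I=\mu_0+\mu_1\,\bar x^\top v+N(v_1,\dots,v_k).\tag{3}$$
All fitted blocks use the same folds. For unfitted blocks, set $\hat h_I=0$.

Let $\mathcal G_I$ be generated by the first two folds, the contexts of the debiasing folds, and the exits in those folds before $I$. Put $\bar h_I=\mathbb E[\hat h_I\mid\mathcal G_I]$. Then the errors $\hat h_I-\bar h_I$ are martingale differences along the funnel.

**Lemma 4.** Condition on the first two folds, outside a negligible event. Every fitted block satisfies:

(a) $0\le\hat h_I\le1$ and $\|\hat h_I\|_*\lesssim\gamma_I$.

(b) $\mathbb E\|\hat h_I-\bar h_I\|^2\lesssim\gamma_I\,d/n$.

(c) $\|\bar h_I-h_I\|_*\lesssim\gamma_I(\delta_I^2+m/n)/\lambda$, outside one further negligible event.

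By (1), the variances in (b) sum to $O(d/n)$, however many blocks there are.

### 3.3 Learning algorithm

It remains to learn the biases. Roughly speaking, at most $Q/\delta$ blocks have drift $\delta$. Their total exit probability is about $Q/(n\delta)$, and their total bias is about $Q\delta/n$. The product of the two does not depend on $\delta$, so Lemma 2 gives error about $Q^{4/3}/n^2$ at every scale.

We therefore sort the blocks into classes by drift. Let $\delta_*=\min\{1,\ m\max(Q,\sqrt n)/n\}$.

| Class $c$ | $\rho_c$ | $R_c$ |
|---|---|---|
| fitted, $\delta_I\le\delta_*$ | $1$ | $\min(1,\delta_*^2/\lambda)$ |
| fitted, $2^{s-1}\delta_*<\delta_I\le2^s\delta_*$, for $s\ge1$ | $2^{-s}$ | $2^{-s}\min(1,4^s\delta_*^2/\lambda)$ |
| unfitted | $\min(1,\delta_*/\eta)$ | $\min(1,\delta_*/\eta)$ |

**Algorithm 1 (Debias, then pool).**

1. Form the blocks and compute every $\hat h_I$.
2. Set $\tilde P=\prod_I(1-\hat h_I)$ and $\hat V_I=\prod_{I'>I}(1-\hat h_{I'})$.
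3. For each nonempty class $c$ and each user of one last fold, compute
$$Y_c=\sum_{I\in c}\mathbf 1\{\text{reaches }I\}\big(\hat h_I(x)-\mathbf 1\{\text{exits in }I\}\big)\hat V_I(x).$$
4. Regress $Y_c$ on $x$ by Lemma 2 with $(R_c,\rho_c)$, obtaining $\hat g_c$.
5. Return $\hat P=\tilde P+\sum_c\hat g_c$, clipped to $[0,1]$.

### 3.4 Upper bound on conversion error

**Theorem 1.** Fix $\varepsilon>0$. Under Assumptions 1–3 with $\lambda\ge n^{-1/100}$, Algorithm 1 satisfies
$$\mathbb E\|\hat P-P_J\|^2\lesssim\frac dn+\lambda^{-17}n^{\varepsilon}\,\frac{\min(Q,n)^{4/3}}{n^2}.$$

The depth enters only through $Q$. The first term contains no logarithm and does not depend on $\lambda$.

## 4 Lower bound for long funnels

In our hard funnel, each of $T$ stretches has about one exit and a randomly oriented slope. The stretches jointly encode a sign on each of about $T^{1/3}$ cells of contexts. Each sign is stored as a parity, which is hard to detect even from several exits in the same stretch.

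**Lemma 5.** For each integer $\nu\ge1$ there is a constant $C_\nu$ with the following property. Let $B=\log(16nJ)$, and let the integer $T$ satisfy
$$C_\nu\le T\le\min\Big(n,\frac{Q-1}{4B+4}\Big),\qquad d\ge C_\nu T^{1/(3\nu)}.$$
Then there are a context distribution with $\Sigma\succeq I/(2d)$ and a prior on funnels satisfying Assumptions 1 and 2, under which every estimator has Bayes risk at least $T^{4/3}/(C_\nu n^2)$. The intercepts are not random under this prior.

Put $Q_0=\min\{Q/\log(2nJ),\,n\}$.

**Theorem 2.** If $d\le\sqrt n$ and $\lambda\le1/(2d)$, then $\mathcal R_n\gtrsim d/n$. If also $d\ge n^\varepsilon$, then
$$\mathcal R_n\gtrsim\frac dn+\frac{Q_0^{4/3}}{n^2}.$$

Comparing the two theorems gives three regimes.

**Corollary 1.** Let $Q=n^{\alpha+o(1)}$, $\log J=n^{o(1)}$, $d=\lceil n^\beta\rceil$ and $\lambda=1/(2d)$, where $0<\beta<1/100$. Then
$$n^{e(\alpha)-o(1)}\le\mathcal R_n\le n^{e(\alpha)+17\beta+o(1)},\qquad
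e(\alpha)=\begin{cases}-1,&\alpha\le3/4,\\ 4\alpha/3-2,&3/4\le\alpha\le1,\\ -2/3,&\alpha\ge1.\end{cases}$$
If $4\alpha/3+16\beta<1$, then $\mathcal R_n=\Theta(d/n)$. This last conclusion also holds for fixed $d$ and $\alpha<3/4$.

Since $\beta$ can be arbitrarily small, no bound that is polynomial in $d$ and $1/\lambda$ can improve the exponent $e(\alpha)$.

**Corollary 2.** If Assumption 3 is dropped and $n^\varepsilon\le d\le\sqrt n$, the minimax risk is $\gtrsim Q_0^{1/3}/n$.

## 5 Discussion

To the accuracy of Corollary 1, sequential dependency matters only through the single number $Q$. Below $n^{3/4}$ layers, even knowing that all layers are identical improves the minimax error by no more than a constant. In longer funnels, similarity helps to the extent that it lowers $\min(Q,n)$.

Several gaps remain. We have not determined the power of $d$ in the second term, and the lower bound for that term needs a growing dimension. Our constants depend on $p$, so the results concern long funnels rather than very rare conversions. The algorithm needs the $q_j$, as does that of Xu et al., although $q_j=\infty$ is always a valid choice. Its pooled regressions use exhaustive search, and we do not know whether a polynomial-time method attains the same rate.

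## Appendix A. Deferred proofs

### A.1 Proof of Lemma 1

(a) For complex $|z|\le3$ we have $|1+e^{b+z}|\ge\sin3$, so $|\mu(b+z)|\le Ce^b$. By Cauchy's estimates, the $s$-th Taylor coefficient of $z\mapsto\mu^{(r)}(b+z)$ is at most $C_re^b(2/5)^s$ in absolute value. Sum these against $\|(w^\top x)^s\|_*\le2^s$.

(b) We use the theorem of Banaszczyk (1998). If $u_1,\dots,u_M$ have Euclidean norm at most one, and a closed convex set $\mathcal K$ has standard Gaussian measure at least $1/2$, then some signed sum $\sum\pm u_i$ lies in $5\mathcal K$.

Let $\Phi(x)=\bigoplus_{r\ge0}2^{-r}x^{\otimes r}$, which has norm at most $2$. Every atom equals $\langle u,\Phi(x)\rangle$ for some $\|u\|\le1$. Fix a $1/n$-net of $\mathcal X$ with at most $(3n)^d$ points.

Given $2M$ atoms, apply the theorem to the vectors $(u_{2i-1}-u_{2i})/2$, within their span, and to
$$\mathcal K=\{u:\ |\langle u,\Phi(x)\rangle|\le C\sqrt{d\log n}\ \text{ for all }x\text{ in the net}\}.$$
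A union bound shows that $\mathcal K$ has Gaussian measure at least $1/2$. The signs select one atom from each pair. On the net, the average of the selected atoms is within $C\sqrt{d\log n}/M$ of the average of all $2M$ atoms.

The function $f$ is within $1/n$ of an average of $2^tK$ atoms for some $t$. Halve $t$ times. The errors form a geometric series with sum at most $C\sqrt{d\log n}/K$. Atoms are $1/2$-Lipschitz, so extending the bound from the net to $\mathcal X$ costs another $1/n$.

Finally, replace atoms of degree above $\log_2n$ by zero, and round each remaining $v_s$ to a $1/n$-net of the ball of radius $1/2$. This changes each atom by at most $1/n$. Let $\mathcal F_K$ consist of all averages of $K$ rounded atoms. ∎

### A.2 Proof of Lemma 2

If $nR^2<\rho$, take $\hat g=0$. This suffices because then $R^2\le(R\rho/n)^{2/3}$.

Otherwise let $K=\lceil(nR^2/\rho)^{1/3}\rceil$, and let $\hat g$ be the least squares fit over $CR\,\mathcal F_K$, where $CR$ is the assumed bound on $\|f\|_*$. For $\phi$ in this set, the excess loss is
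$$(Y-\phi)^2-(Y-g)^2=(g-\phi)(2Y-\phi-g).$$
It has mean $\|\phi-g\|^2$, absolute value $\lesssim\rho$, and second moment $\lesssim\rho\|\phi-g\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every empirical excess loss differs from its mean by at most
$$\tfrac12\|\phi-g\|^2+C\rho\,(\log(2|\mathcal F_K|)+t)/n.$$
Integrating over $t$ and using Lemma 1(b) gives
$$\mathbb E\|\hat g-g\|^2\lesssim\|f-g\|^2+\frac{R^2d\log n}{K^2}+\frac{\rho Kd\log^2n}{n}.$$
Substitute the value of $K$. ∎

### A.3 Proof of Lemma 3

A run with $\delta_I>\eta$ contributes at least $\eta$ to $Q-1$. Hence there are at most $(Q-1)/\eta+1\le Q/\eta$ unfitted blocks.

Intervals have VC dimension two. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), the following holds outside a negligible event. For every interval $I$, the number of first-fold exits in $I$ differs from its mean $E_I$ by at most $E_I/2+C\log n$. By (1), $E_I\asymp n\gamma_I$. Since $m\gg\log n$, this proves (a).

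An unfitted block has fewer than $2m$ exits. A fitted block with several layers has fewer than $m$ exits outside its last layer $j$, and $\gamma_j\le e^\eta\gamma_{j-1}$ by Assumption 2. This proves (b).

Part (c) is trivial for a single layer. Otherwise, let $w$ be the slope of $\theta_I$. Use the identity $\mu(y)=e^y-e^y\mu(y)$ and Lemma 1(a), and expand the product defining $h_I$. This gives
$$\Big\|h_I-\sum_{j\in I}\gamma_je^{w_j^\top x}\Big\|_*+\big\|\mu(\bar x^\top\theta_I)-\gamma_Ie^{w^\top x}\big\|_*\lesssim\gamma_I^2\lesssim\gamma_I\,m/n.$$
Since $\sum_{j\in I}\gamma_j(w_j-w)=0$,
$$\sum_{j\in I}\gamma_je^{w_j^\top x}-\gamma_Ie^{w^\top x}=e^{w^\top x}\sum_{j\in I}\gamma_j\big(e^{(w_j-w)^\top x}-1-(w_j-w)^\top x\big).$$
This function has $*$-norm $\lesssim\gamma_I\delta_I^2$, because $\|w_j-w\|\le\delta_I$. ∎

### A.4 Proof of Lemma 4

Work on the event of Lemma 3. Write $\gamma=\gamma_I$ and $\zeta=\delta_I^2+m/n$. Since $\eta\ge n^{-3/100}$, we have $1/n\le\zeta\le2\eta^2$.

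**Concentration.** In each fold after the first, we claim that
$$\sum_i\bar x_i\bar x_i^\top\succeq cn\Sigma,\tag{4}$$
$$\Big\|\sum_i\bar x_i(y_i-h_I(x_i))\Big\|\le n\gamma\eta^2,\tag{5}$$
each with failure probability at most $C\exp(-cn^\kappa)$.

For (4), the matrices $\mathbf 1\{\text{reaches }I\}\Sigma^{-1/2}\bar x\bar x^\top\Sigma^{-1/2}$ have norm at most $2/\lambda$ and mean at least $pI$. The matrix Chernoff bound (Tropp, 2012) gives failure probability at most $(d+1)e^{-cn\lambda}$.

For (5), condition on the contexts and on who reaches $I$. The summands are independent, centered and bounded, and their second moments sum to $O(n\gamma)$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives failure probability at most $2e^{-cn\gamma\eta^4}$, and $n\gamma\eta^4\gtrsim m\eta^4\ge n^\kappa$.

There are at most $n$ fitted blocks, so the union of all these failures is negligible.

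**The pilot estimate.** Let $\Psi(\theta)=\sum_i\bar x_i\mu(\bar x_i^\top\theta)$ on the second fold. The point $\theta_I$ is feasible for the minimization that defines $\tilde\theta$. By (5) and Lemma 3(c), its objective value is $\lesssim n\gamma\eta^2$. Hence
$$\|\Psi(\tilde\theta)-\Psi(\theta_I)\|\lesssim n\gamma\eta^2.$$
The map $\Psi$ is the gradient of a convex function. By (4), the Hessian of that function is at least $cn\gamma\lambda I$ within distance one of $\theta_I$. Therefore $\Delta=\theta_I-\tilde\theta$ satisfies $\|\Delta\|\le C\eta^2/\lambda\le\eta$.

It follows that $\|\mu_r\|_*\lesssim\gamma$ for $r\le k$, that $\mu_0\asymp\mu_1\asymp\gamma$, and that $1-\mu_0\gtrsim1$. For tuples $\mathbf v,\mathbf v'$ whose entries have norm at most $2\eta$,
$$\|N(\mathbf v)\|_*\lesssim\gamma\eta^2,\qquad\|N(\mathbf v)-N(\mathbf v')\|_*\lesssim\gamma\eta\sum_s\|v_s-v'_s\|.\tag{6}$$
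Thus $\|\hat h_I-\mu_0\|_*\lesssim\gamma\eta$, which proves (a).

Write $\boldsymbol\Delta=(\Delta,\dots,\Delta)$. Taylor's formula with integral remainder, Lemma 1(a) and Lemma 3(c) give
$$h_I=\mu_0+\mu_1\bar x^\top\Delta+N(\boldsymbol\Delta)+\psi,\qquad\|\psi\|_*\lesssim\gamma(\zeta+\eta^{k+1})\lesssim\gamma\zeta.\tag{7}$$

**The recursion.** Condition on $\mathcal G_I$, and suppose that (4) holds in all debiasing folds. This event is $\mathcal G_I$-measurable, and it implies $H\succeq cn\gamma\Sigma$. Define
$$Lf=H^{-1}\sum_i\bar x_if(x_i),\qquad\xi=H^{-1}\sum_i\bar x_i(y_i-h_I(x_i)).$$
Then
$$\|Lf\|\lesssim\frac{\|f\|_\infty}{\gamma\lambda},\qquad\mathbb E\xi=0,\qquad\operatorname{Cov}\xi\preceq CH^{-1}\preceq\frac{C'\Sigma^{-1}}{n\gamma}.\tag{8}$$
By (7), the vector inside the projection in (2) equals
$$\Delta+\xi+L\big[\psi+N(\boldsymbol\Delta)-N(\mathbf v)\big].\tag{9}$$
Under (5), its norm is at most $\eta+C\eta^2/\lambda\le2\eta$, so the projection has no effect. Its norm is always $O(n^2)$. The projection therefore changes first and second moments by $O(n^{-10})$, which the bounds below absorb.

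**Bias.** The inputs $v_1,\dots,v_k$ are conditionally independent, so $\mathbb EN(\mathbf v)=N(\mathbb E\mathbf v)$. Let $\beta_l$ be the largest value of $\|\mathbb Ev-\Delta\|$ at level $l$. By (6)–(9),
$$\beta_{l+1}\lesssim\zeta/\lambda+(\eta/\lambda)\beta_l.$$
Since $\beta_0\le\eta$ and $(\eta/\lambda)^k\le1/n$, both $\beta_k$ and $\beta_{k+1}$ are $\lesssim\zeta/\lambda$. Comparing the mean of (3) with (7) proves (c).

**Variance.** Let $s_l^2$ be the largest value of $\mathbb E\|v-\mathbb Ev\|^2$ at level $l$. The same relations give
$$s_{l+1}^2\lesssim \frac{d}{n\gamma\lambda}+(\eta/\lambda)^2s_l^2.$$
Hence $s_k^2\lesssim d/(n\gamma\lambda)$. At the top level, put $F=N(\mathbf v)-N(\mathbb E\mathbf v)$. Up to the projection error,
$$\hat h_I-\bar h_I=\mu_1\bar x^\top\xi+\big(F-\mu_1\bar x^\top LF\big).$$
The first term has expected squared norm $\lesssim\gamma^2\,\mathbb E\,\xi^\top\Sigma\xi\lesssim\gamma d/n$. The second has expected squared norm $\lesssim\gamma^2\eta^2\lambda^{-2}s_k^2\lesssim\gamma d/n$, because $\eta^2\le\lambda^3$. By (a), failures of (4) contribute only $O(n^{-10})$. This proves (b). ∎

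### A.5 Proof of Theorem 1

The loss is at most one, so we may discard negligible events and assume that $n$ is large. Condition on the first two folds.

**The classes.** There are $O(\log n)$ nonempty classes. If a fitted class with $s\ge1$ is nonempty, then $\delta_*<1$, and so $\delta_*\ge Qm/n$. This class has at most $Q/(2^{s-1}\delta_*)$ blocks, each with several layers. Also $m/n\le\delta_*^2$, and $\|h_I\|_*\lesssim\gamma_I$ by Lemma 1(a). Lemmas 3 and 4 therefore give, for every class,
$$\sum_{I\in c}\gamma_I\lesssim\rho_c,\qquad\sum_{I\in c}\|\bar h_I-h_I\|_*\lesssim R_c.\tag{10}$$
From the table,
$$R_c\le\rho_c,\qquad R_c\rho_c\le\delta_*^2/\eta^2,\qquad\sum_c\sqrt{\rho_c}\lesssim1.\tag{11}$$

**Decomposition.** Let $S_I=\prod_{I'<I}(1-h_{I'})$. Telescoping gives the Duhamel identity (Gill and Johansen, 1990):
$$P_J-\tilde P=\sum_cg_c,\qquad g_c=\sum_{I\in c}S_I(\hat h_I-h_I)\hat V_I.$$
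Given the earlier folds, $\mathbb E[Y_c\mid x]=g_c(x)$. A user exits at most once, so $|Y_c|\lesssim1$ and $\mathbb E[|Y_c|\mid x]\lesssim\rho_c$.

Let $\bar V_I=\prod_{I'>I}(1-\bar h_{I'})$, and define
$$f_c=\sum_{I\in c}S_I(\bar h_I-h_I)\bar V_I.$$
Both $\|S_I\|_*$ and $\|\bar V_I\|_*$ are at most $\exp(C\sum_j\gamma_j)\lesssim1$. By (10), $\|f_c\|_*\lesssim R_c$.

**Distance from $g_c$ to $f_c$.** Let $M_c(x)$ be the largest absolute partial sum of the errors $(\hat h_I-\bar h_I)(x)$ over $I\in c$. Define $M(x)$ in the same way over all blocks. Doob's inequality and Lemma 4(b) give
$$\mathbb E\|M_c\|^2\lesssim\rho_cd/n,\qquad\mathbb E\|M\|^2\lesssim d/n.$$
Now write
$$g_c-f_c=\sum_{I\in c}S_I\hat V_I(\hat h_I-\bar h_I)+\sum_{I\in c}S_I(\bar h_I-h_I)(\hat V_I-\bar V_I).$$
At each $x$, the weights $S_I\hat V_I$ are products of two monotone sequences in $[0,1]$. Their total variation is at most two, so summation by parts bounds the first sum by $3M_c$.

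Telescoping $\hat V_I-\bar V_I$ produces weights of the same kind, so $|\hat V_I-\bar V_I|\le6M$. Hence $|g_c-f_c|\lesssim M_c+\rho_cM$, and
$$\mathbb E\|g_c-f_c\|^2\lesssim\rho_cd/n.$$

**Conclusion.** Apply Lemma 2 to each class, conditionally on the earlier folds. Minkowski's inequality and (11) yield
$$\mathbb E\|\hat P-P_J\|^2\lesssim\frac dn+d\log^4n\,\Big(\frac{\delta_*^2}{\eta^2n}\Big)^{2/3}.$$
We have $d\le1/\lambda$ and $(m/\eta)^{4/3}\lesssim\eta^{-8}=\lambda^{-16}n^{8\kappa}$. The last term is therefore
$$\lesssim\lambda^{-17}n^{9\kappa}\,\frac{\min(Q,n)^{4/3}+n^{2/3}}{n^2}.$$
Since $\lambda^{-17}n^{9\kappa}\le n^{0.26}$, the part containing $n^{2/3}$ is at most $1/n$. Finally, $9\kappa\le\varepsilon$. ∎

### A.6 Proof of Lemma 5

Constants in this proof depend only on $\nu$. Choose an integer $D$ such that $M=D^\nu$ lies between $AT^{1/3}$ and $2^\nu AT^{1/3}$, where the constant $A\ge1$ is fixed below. For large $C_\nu$, we have $\nu D<d$.

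**Contexts.** Draw a cell $l\in[D]^\nu$, signs $\sigma\in\{\pm1\}^\nu$, and a signed basis vector $x'\in\mathbb R^{d-\nu D}$, uniformly and independently. Set
$$x=\Big(\frac{\sigma_1e_{l_1}}{\sqrt{2\nu}},\dots,\frac{\sigma_\nu e_{l_\nu}}{\sqrt{2\nu}},\frac{x'}{\sqrt2}\Big).$$
Then $\|x\|=1$ and $\Sigma\succeq I/(2d)$. For $u\in[D]^\nu$ and $a\in\{\pm1\}^\nu$, define the unit vector $w_{u,a}=(a_1e_{u_1},\dots,a_\nu e_{u_\nu},0)/\sqrt\nu$. It satisfies
$$w_{u,a}^\top x=\frac1{\sqrt2\,\nu}\sum_{s:\,l_s=u_s}a_s\sigma_s.\tag{12}$$

**Funnels.** Place layer $j$ at position $\sum_{2\le i\le j}\min(q_i,1)\in[0,Q-1]$. Starting at $0$, take $T$ consecutive half-open stretches of length $4B+4$. Give stretch $t$ a label $(u_t,a_t)$. A layer in stretch $t$ at distance $y$ from its center receives
$$b_j=\max(-B,\ \beta_t-y/2),\qquad w_j=\tau_jw_{u_t,a_t},\qquad\tau_j=\min(1,\ B+1-y/2),$$
where $\beta_t\in[-B,0]$. All other layers receive $\theta_j=(-B,0)$. The parameter is a 1-Lipschitz function of position, so Assumption 2 holds.

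Choose $\beta_t$ so that the $\gamma_j$ in stretch $t$ sum to $1/(8n)$. This is possible by continuity. At $\beta_t=-B$ the sum is at most $Je^{-B}=1/(16n)$. At $\beta_t=0$ it is at least $e^{-1/4}$, because some layer lies within $1/2$ of the center.

Layers with $\tau_j<1$ have $b_j=-B$, so the layers with $\tau_j=1$ carry at least half of the sum in each stretch. Also $\sum_j\gamma_j\le3/16$. Hence $P_J\ge e^{-3e/16}>1/2$, and Assumption 1 holds.

**Prior.** Let $\chi(a)=\prod_sa_s$. Draw independent uniform signs $\omega_u$, one for each cell. Given $\omega$, draw the labels independently, with
$$\Pr(u_t=u,\ a_t=a)=\frac{1+\omega_u\chi(a)}{2^\nu M}.$$

**Separation.** Let $G(x)=\sum_j\gamma_je^{w_j^\top x}$. Since $\sum_j\gamma_j^2\le1/n$, we have $|G+\log P_J|\lesssim1/n$. Given $\omega$, the stretches are independent, so $\operatorname{Var}(G(x)\mid\omega)\lesssim T/n^2$.

By (12), the average of $\chi(a)\exp(\tau w_{u,a}^\top x)$ over uniform $a$ vanishes unless $l=u$. If $l=u$, it equals $\chi(\sigma)\sinh^\nu(\tau/(\sqrt2\nu))$. Thus
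$$G_\omega(x):=\mathbb E[G(x)\mid\omega]=G_0(x)+\omega_l\,\chi(\sigma)\,\Delta,\qquad\Delta\gtrsim\frac{T}{nM},$$
where $G_0$ and $\Delta$ do not depend on $\omega$. We may clip any estimator $\hat P$ to $[1/2,1]$, and then
$$\mathbb E\|\log\hat P+G_\omega\|^2\lesssim\mathbb E\|\hat P-P_J\|^2+T/n^2.\tag{13}$$

**Indistinguishability.** Generate the outcome of every layer for every user, even after an exit. For each user and stretch, reveal the first layer of that stretch at which the user fails, or $\varnothing$ if there is none. Also reveal the outcomes outside the stretches, whose law does not depend on $\omega$. These data determine the original data. Given $\omega$ and the contexts, they are independent across stretches.

Fix a stretch with observations $y_1,\dots,y_n$. Take as reference their law when all slopes are zero. Under this law, $y_i\ne\varnothing$ has probability at most $1/n$. Let $\ell_{u,a}(x,y)$ be the likelihood ratio for one user under label $(u,a)$. It lies in $[1/C,C]$ if $y\ne\varnothing$, and in $[e^{-C/n},e^{C/n}]$ otherwise.

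Put $L_{u,a}=\prod_i\ell_{u,a}(x_i,y_i)$, and let $W$ count the users with $y_i\neq\varnothing$. For every $\omega$, the mixture of the $L_{u,a}$ over labels is at least $e^{-C}C^{-W}$. Flipping $\omega_u$ changes this mixture by $\pm2\hat L/M$, where $\hat L=\mathbb E_a[\chi(a)L_{u,a}]$ and $a$ is uniform. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence and average over contexts. The contribution of this stretch is then
$$\lesssim M^{-2}\,\mathbb E_0[C^W\hat L^2],$$
where $\mathbb E_0$ integrates over the contexts and the reference law.

Users are independent under $\mathbb E_0$, so
$$\mathbb E_0[C^W\hat L^2]=\mathbb E_{a,a'}\Big[\chi(a)\chi(a')\Big(1+\frac{\mathbb E_x\phi(x,a,a')}{n}\Big)^n\Big],$$
where
$$\phi(x,a,a')=n\big(\mathbb E_y[C^{\mathbf 1\{y\ne\varnothing\}}\ell_{u,a}\ell_{u,a'}]-1\big).$$
The bounds above give $|\phi|\le C'$. By (12), $\phi$ depends on $a_s$ only if the cell of $x$ has $l_s=u_s$.

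Expand the $n$-th power. Its $r$-th term has coefficient $\binom nr n^{-r}\le1/r!$ and involves $r$ independent contexts. The average against $\chi(a)$ vanishes unless every coordinate of $u$ is matched by at least one of these contexts. That event has probability at most $(r/D)^\nu$. Therefore
$$\mathbb E_0[C^W\hat L^2]\le\sum_{r\ge1}\frac{(C')^rr^\nu}{r!\,M}\lesssim\frac1M.$$

Summing over stretches, the divergence between the data laws of neighboring $\omega$ is at most $C''T/M^3\le C''/A^3$. The constant $C''$ does not depend on $A$. Choose $A$ so that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Assouad's argument (Tsybakov, 2009, Chapter 2), applied cell by cell, bounds the left side of (13) from below by
$$\Delta^2/4\gtrsim T^{4/3}/n^2.$$
For large $C_\nu$, this dominates the term $T/n^2$ in (13). ∎

### A.7 Proofs of Theorem 2 and Corollary 2

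**The term $d/n$.** Let the contexts be uniform on the signed basis vectors. Give every layer the intercept $-\log(8J)$ and a common slope $w\in\{\pm t\}^d$, where $t=c\sqrt{d/n}$. All assumptions hold because $d\le\sqrt n$.

Flipping $w_i$ changes $P_J(\pm e_i)$ by $\gtrsim t$. Even if all layer outcomes are revealed, the divergence between the two data laws is $\lesssim(n/d)\cdot J\cdot t^2/J=c^2$. For small $c$, Assouad's lemma gives $\mathcal R_n\gtrsim t^2\asymp d/n$.

**The second term.** We may assume that $n$ is large and $Q_0\ge n^{3/4}$, since otherwise the first term suffices. Apply Lemma 5 with $\nu=\lceil1/\varepsilon\rceil$ and $T=\lfloor cQ_0\rfloor$ for a small absolute constant $c$. Its dimension condition holds because $T^{1/(3\nu)}\le n^{\varepsilon/3}$. This proves Theorem 2.

**Corollary 2.** We may assume that $Q_0$ is large, since otherwise the bound $d/n$ suffices. Take $T=\lfloor cQ_0\rfloor$, and use the prior of Lemma 5 for sample size $2T$. Its Bayes risk is $\gtrsim T^{-2/3}$.

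Draw each context from the distribution of that lemma with probability $T/n$, and set it to zero otherwise. Users with $x=0$ carry no information, because the intercepts are not random. By Markov's inequality, with probability at least $1/2$ there are at most $2T$ other users. The Bayes risk is therefore $\gtrsim(T/n)\,T^{-2/3}\asymp Q_0^{1/3}/n$. ∎
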